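# Convergence to infeasible points without divergence of multipliers in primal-dual interior methods with shifted constraints

Claude

*Autonomous unpublished manuscript*

**Abstract**

Sporre and Forsgren showed that the multiplier search directions diverge when a line-search primal-dual interior method jams, provided the residuals and primal search directions are bounded and the latter point across the boundary. Their result has the same form for slack variables and for shift variables. We study how far it extends, and find that the two reformulations differ. If the barrier parameter is bounded away from zero, a slack variable cannot tend to zero while the multipliers and their search directions stay bounded. For shifted constraints this is false.

Our example has two variables, a nonconvex quartic objective and one convex quadratic constraint. With exact Hessians and barrier parameters at most one, *every* choice of step lengths leads from an explicit unbounded open set to a limit with nonzero shift. The multipliers and their search directions converge. On an open subset, the fraction-to-the-boundary rule with fraction at least 0.9 drives the shifted constraint to zero, with correct inertia at every iterate. The example attains a general lower bound on the growth of the primal search directions. We also give a sharp threshold for this kind of trapping and show that it occurs in generic nonconvex trust-region subproblems.

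**Key words.** Nonlinear programming, primal-dual interior method, shift variables, infeasibility, counterexample.

**AMS subject classifications.** 65K05, 90C26, 90C30, 90C51.

## 1. Introduction

This paper concerns interior methods for the problem

$$(P)\qquad \underset{x\in\mathbb R^n}{\text{minimize}}\ \ f(x)\quad\text{subject to}\quad c(x)\ge 0,$$

where $f$ and $c$ are at least twice continuously differentiable. When no strictly feasible point is known, the method may be applied to the slack variable reformulation

$$(P_{sl})\qquad \text{minimize}\ \ f(x)\quad\text{subject to}\quad c(x)-s=0,\quad s\ge0,$$

or to the shift reformulation

$$(P_{sh})\qquad \text{minimize}\ \ f(x)\quad\text{subject to}\quad c(x)+s\ge0,\quad s=0.$$

Wächter and Biegler [WB00] gave an instance of $(P_{sl})$ on which no choice of step lengths achieves feasibility. Sporre and Forsgren [SF02] connected such failures with divergence of the multiplier search directions, and obtained parallel results for the two reformulations. They left open a formal analysis of failure for $(P_{sh})$.

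We give such an analysis. It reveals a kind of failure in which the multipliers give no warning: they may even be constant. The search direction points into the interior but becomes long and almost tangential, so that the curvature of the boundary cuts the step short.

Section 2 specifies the methods and reviews earlier work. Section 3.1 shows, for bounded residuals and barrier parameters bounded away from zero and infinity, that a subsequence form of the conclusion of [SF02] survives if the primal search direction is $o(\alpha^{-1/2})$, where $\alpha$ is the step length. Section 3.2 gives a threshold that decides whether a singular boundary point of fold type traps all step lengths.

The main example is Theorem 4.1. It shows in particular that $o(\alpha^{-1/2})$ cannot be replaced by $O(\alpha^{-1/2})$. Section 4 also treats trust-region subproblems and proves, for an explicit set of initial points, a failure observed numerically in [SF02]. Section 5 extends the main example to penalty-barrier methods. All statements about arbitrary step lengths assume an unmodified Hessian.

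### 1.1. Notation

We write $g$ for the gradient of $f$, $J$ for the Jacobian of $c$, and $H$ for the Hessian of $f-\lambda^Tc$ with respect to $x$. The diagonal matrices formed from $c$, $s$, $u$ and $\lambda$ are $C$, $S$, $U$ and $\Lambda$. The vector of ones is $e$, and norms are Euclidean. The iteration index $(k)$ is often omitted, and a superscript $+$ then marks the next iterate. We put $\hat\lambda=\lambda+\Delta\lambda$.

## 2. Background

### 2.1. The methods

Both reformulations have the form

$$\text{minimize}\ \ \tilde f(w)\quad\text{subject to}\quad \tilde c_i(w)\ge0,\ i\in\mathcal I,\qquad \tilde c_i(w)=0,\ i\in\mathcal E .$$

For $i\in\mathcal I$, let $u_i=\tilde c_i(w)$ and $p_i=u_i\lambda_i$. With $y=(w,\lambda)$, put $F(y)=(\tilde g-\tilde J^T\lambda,\ p,\ \tilde c_{\mathcal E})$ and $\bar e=(0,e,0)$. The search direction for the barrier parameter $\mu$ solves

$$F'(y)\Delta y=\mu\bar e-F(y).\tag{2.1}$$

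The first two block rows are

$$\tilde H\Delta w-\tilde J^T\Delta\lambda=-(\tilde g-\tilde J^T\lambda),\tag{2.2a}$$

$$\lambda_i\nabla\tilde c_i^T\Delta w+u_i\hat\lambda_i=\mu,\qquad i\in\mathcal I.\tag{2.2b}$$

A point is *interior* if $u>0$ and $\lambda_{\mathcal I}>0$.

**Definition 2.1.** *A run is an infinite sequence of interior points, at which $F'$ is nonsingular, such that $y^{(k+1)}=y^{(k)}+\alpha^{(k)}\Delta y^{(k)}$ for some $\mu^{(k)}>0$ and $\alpha^{(k)}\in(0,1]$.*

This is the barrier case of [SF02, Algorithm 2.1]. It covers every way of choosing the step length, including merit functions and filters. Our bounds on the iterates also hold for finite segments of runs, even if the last matrix is singular.

The *fraction-to-the-boundary rule* with fraction $\tau\in(0,1)$ takes the largest $\alpha\in(0,1]$ for which $u^+\ge(1-\tau)u$ and $\lambda_{\mathcal I}^+\ge(1-\tau)\lambda_{\mathcal I}$.

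For the two reformulations we eliminate $\lambda_{\mathcal E}=\pm\lambda_{\mathcal I}$, as in [SF02]. Then $y=(x,s,\lambda)$, and $F$ becomes

$$F_{sl}=(g-J^T\lambda,\ S\lambda,\ c-s),\qquad F_{sh}=(g-J^T\lambda,\ (C+S)\lambda,\ s).$$

We say that the *inertia is correct* if $Q=H+J^TU^{-1}\Lambda J$ is positive definite. Tests of this kind are used to decide whether the Hessian must be modified; see Forsgren and Gill [FG98].

### 2.2. Related work

Suppose that $w^{(k)}\to w^*$, and that $\mathcal A=\{i\in\mathcal I:\tilde c_i(w^*)=0\}$ is nonempty. We say that vectors $z^{(k)}$ *diverge along the null space* if

$$\|z^{(k)}\|\to\infty\quad\text{and}\quad\sum_{i\in\mathcal A\cup\mathcal E}\nabla\tilde c_i(w^{(k)})\,\frac{z_i^{(k)}}{\|z^{(k)}\|}\to0.\tag{2.3}$$

Theorem 3.1 of [SF02] assumes that $\mu$, $p$ and $\tilde g-\tilde J^T\lambda$ are bounded. It also assumes $\lambda_{\mathcal E}/\|\Delta\lambda\|\to0$, which is redundant for the two reformulations. Its two main hypotheses are:

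- (H1) $\Delta w^{(k)}$ is bounded.
- (H2) $\limsup_k\,(u_i+\nabla\tilde c_i^T\Delta w)<0$ for all $i\in\mathcal A$.

The conclusion is that $\Delta\lambda_i\to\infty$ for $i\in\mathcal A$, and that $\Delta\lambda$ satisfies (2.3).

The example of [WB00] is analyzed further by Benson, Shanno and Vanderbei [BSV04]. Failures for nonmonotone complementarity problems go back to Simantiraki and Shanno [SS97]. Hinder and Ye [HY18] obtain convergence guarantees for shifted constraints by using different search directions. Haeser, Hinder and Ye [HHY21] study boundedness of the multipliers when the limit is feasible.

Our mechanism is closest to the convergence of Newton's method to singular nonstationary points, found by Powell [Pow70] and studied by Byrd, Marazzi and Nocedal [BMN04], who also discuss interior methods. Mascarenhas [Mas08] and Jarre and Toint [JT16] give examples for minimization with particular line searches. The folds of Section 3.2 correspond to the impasse points of implicit differential equations; see Rabier [Rab89]. What we add is that a curved boundary can hold the iterates near such a point for all step lengths, with a threshold set by the barrier parameter.

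## 3. General analysis

We first show that a run without divergence along the null space must have long primal search directions. We then identify points near which such directions trap the iterates.

### 3.1. A lower bound on the primal search directions

A constraint value can decrease only through a large multiplier estimate or through curvature.

**Lemma 3.1.** *Consider a run with $w^{(k)}\to w^*$. Let $i\in\mathcal A$, and let $L\ge0$ satisfy $\nabla^2\tilde c_i\succeq-LI$ near $w^*$. Then, for infinitely many $k$,*

$$u_i\hat\lambda_i+\tfrac12L\alpha\lambda_i\|\Delta w\|^2>\mu .$$

**Proof.** Since $u_i$ is positive and tends to zero, $u_i^+<u_i$ infinitely often. For large such $k$, Taylor's theorem gives $0>\alpha\nabla\tilde c_i^T\Delta w-\frac12L\alpha^2\|\Delta w\|^2$. Multiply by $\lambda_i/\alpha$ and use (2.2b). ∎

The next theorem removes (H2) and weakens (H1). In return, it needs a positive lower bound on $\mu$ and has a weaker conclusion. Note that (H1) implies (3.1), because $\alpha\|\Delta w\|\to0$ when $w^{(k)}$ converges.

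**Theorem 3.1.** *Consider a run with $w^{(k)}\to w^*$ and $\mathcal A\ne\emptyset$. Assume that $p$ and $\tilde g-\tilde J^T\lambda$ are bounded, that $\mu$ stays in a compact subset of $(0,\infty)$, and that*

$$\alpha^{(k)}\|\Delta w^{(k)}\|^2\to0.\tag{3.1}$$

*Then a subsequence of $\{\lambda^{(k)}\}$ or of $\{\Delta\lambda^{(k)}\}$ satisfies (2.3).*

**Proof.** The vector $\tilde J^T\lambda$ is bounded, and so is $\lambda_j=p_j/u_j$ for $j\in\mathcal I\setminus\mathcal A$. If $\lambda$ is unbounded, it therefore satisfies (2.3) along a subsequence.

Suppose that $\lambda$ is bounded, and fix $i\in\mathcal A$. Then $p_i\to0$, and (2.2b) gives

$$p_i^+-p_i=\alpha(\mu-p_i)+O\big(\alpha^2\|\Delta w\|(\|\Delta w\|+\|\Delta\lambda\|)\big).$$

If $\|\Delta\lambda\|=O(1+\|\Delta w\|)$, the last term is $o(\alpha)$ by (3.1). The positive sequence $p_i$ then eventually increases, which is impossible. Hence $\|\Delta\lambda\|/(1+\|\Delta w\|)\to\infty$ along a subsequence.

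By (2.2a), $\tilde J^T\Delta\lambda=O(1+\|\Delta w\|)$. By (2.2b), the same bound holds for $\Delta\lambda_j$ with $j\in\mathcal I\setminus\mathcal A$. Division by $\|\Delta\lambda\|$, as in [SF02], gives (2.3). ∎

Thus, if the other assumptions hold and the conclusion fails, then $\|\Delta w\|$ is at least a fixed positive multiple of $\alpha^{-1/2}$ infinitely often.

### 3.2. Boundary points that trap all step lengths

In this subsection the problem functions are three times continuously differentiable. The arguments apply equally to $F$, $F_{sl}$ and $F_{sh}$.

**Definition 3.1.** *Let $y^*$ satisfy $u^*\ge0$ and $\lambda^*_{\mathcal I}>0$. Assume that $\mathcal A=\{i:u_i^*=0\}$ is nonempty and that $\tilde c_i$ is concave for $i\in\mathcal A$. We call $y^*$ a boundary fold if $F'(y^*)$ has corank one, with right and left null vectors $d$ and $\ell$ such that $\ell^TF''(y^*)[d,d]\ne0$. We then put*

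$$\eta(\mu)=\frac{\ell^T(F(y^*)-\mu\bar e)}{\ell^TF''(y^*)[d,d]},\qquad \kappa_i=-\lambda_i^*\,d_w^T\nabla^2\tilde c_i(w^*)d_w,\qquad\kappa=\max_{i\in\mathcal A}\kappa_i .$$

Here $\kappa\ge0$, and the product $\kappa\eta(\mu)$ does not depend on the scaling of $d$ and $\ell$.

**Lemma 3.2.** *Let $y^*$ be a boundary fold, and let $\mu$ range over a compact set. There is a nonzero constant multiple $D$ of $\det F'$ with $\nabla D(y^*)^Td=1$. Let $y$ and $y^+=y+\alpha\Delta y$ lie in a ball $\mathcal B$ about $y^*$, where $\alpha>0$ and $D(y)\ne0$. With $t=\alpha/D(y)$,*

$$D(y)\Delta y=-\eta d+o(1),\tag{3.2a}$$

$$D(y^+)=D(y)-(\eta+o(1))t,\tag{3.2b}$$

$$p_i^+=p_i+(\mu+o(1))\alpha-\tfrac12(\kappa_i\eta^2+o(1))t^2,\quad i\in\mathcal A,\tag{3.2c}$$

$$F(y^+)-F(y)=O(\alpha+t^2).\tag{3.2d}$$

*The estimates are uniform, and $o(1)$ tends to zero with the radius of $\mathcal B$. If $\mathcal B$ is small, the map $(F,D)$ is injective on $\mathcal B$ with a Lipschitz inverse.*

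**Proof.** The adjugate of $F'(y^*)$ is $\sigma d\ell^T$ for some $\sigma\ne0$. By Jacobi's formula, the derivative of $\det F'$ along $d$ is $\sigma_1=\sigma\ell^TF''(y^*)[d,d]$. Put $D=\det F'/\sigma_1$. Then

$$D(y)\Delta y=-\operatorname{adj}F'(y)\,(F(y)-\mu\bar e)/\sigma_1 .$$

The right-hand side is continuous and equals $-\eta d$ at $y^*$. This proves (3.2a). Hence $y^+-y=t(-\eta d+o(1))$, which gives (3.2b). Taylor's theorem and (2.1) give

$$F(y^+)=F(y)+\alpha(\mu\bar e-F(y))+\tfrac12t^2\big(\eta^2F''(y^*)[d,d]+o(1)\big),$$

and (3.2d) follows.

For $i\in\mathcal A$, the equation $F'(y^*)d=0$ gives $\nabla\tilde c_i(w^*)^Td_w=0$. The second derivative of $p_i$ along $d$ is therefore $-\kappa_i$, which proves (3.2c). The last assertion holds because $(F,D)$ has an injective derivative at $y^*$. ∎

For fixed $\mu$, the following theorem decides whether $y^*$ traps all runs, except when $\mu=\kappa\eta$ or $\eta=0$.

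**Theorem 3.2.** *Let $y^*$ be a boundary fold.*

*(a) Suppose that $\mu<\kappa\eta(\mu)$ for all $\mu$ in a compact set $\mathcal M\subset[0,\infty)$, and let $\varepsilon>0$. Every run with $\mu^{(k)}\in\mathcal M$ that starts sufficiently close to $y^*$ stays within distance $\varepsilon$ of $y^*$, converges, and satisfies $\sum_k\alpha^{(k)}\le\varepsilon$.*

*(b) Suppose that $\mu>0$ is fixed, $\mu>\kappa\eta(\mu)$ and $\eta(\mu)\ne0$. There is a ball about $y^*$ that can be left, by suitable step lengths, from each of its points that is interior and has $D\ne0$.*

*(c) Suppose that $\mathcal A=\{i\}$, that $\mu>0$ is fixed, and that $2\mu<(1-\sqrt{1-\tau})\kappa\eta(\mu)$. Start at an interior point sufficiently close to $y^*$, with $p_i/D^2$ sufficiently small. Then the fraction-to-the-boundary rule generates a run in which $u_i^+=(1-\tau)u_i$, and $D$ tends to zero without changing sign.*

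**Proof.** (a) We have $\kappa>0$, and $\eta>0$ on $\mathcal M$. Choose $i$ with $\kappa_i=\kappa$, and $\gamma\in(0,\kappa)$ with $\mu<\gamma\eta(\mu)$ on $\mathcal M$. Put

$$V=p_i+\tfrac12\gamma D^2 .$$

Since $Dt=\alpha$, (3.2b) and (3.2c) give

$$V^+-V=-(\gamma\eta-\mu+o(1))\alpha-\tfrac12\big((\kappa-\gamma)\eta^2+o(1)\big)t^2\le-\beta(\alpha+t^2)\tag{3.3}$$

for some $\beta>0$, on a small closed ball $\mathcal B$ of radius at most $\varepsilon$.

Consider the polygonal path through the iterates. Concavity of $\tilde c_i$ gives $p_i>0$ along it. Let $\bar y$ be a point such that the path up to $\bar y$ lies in $\mathcal B$, and regard the last piece as a step with a smaller $\alpha$. Summing (3.3) gives

$$\sum(\alpha+t^2)\le V(y^{(0)})/\beta,\qquad D(\bar y)^2\le2V(y^{(0)})/\gamma .$$

By (3.2d), $F(\bar y)-F(y^{(0)})=O(V(y^{(0)}))$. Since $V(y^*)=0$, the Lipschitz inverse of $(F,D)$ shows that $\bar y\to y^*$ uniformly as $y^{(0)}\to y^*$. For $y^{(0)}$ close to $y^*$, the path therefore never reaches the boundary of $\mathcal B$, and $\sum(\alpha+t^2)\le\varepsilon$.

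Now $F(y^{(k)})$ converges by (3.2d), and so does its component $p_i$. Since $V$ converges, $|D|$ converges. As $D^+-D\to0$, the sequence $D$ itself converges. Hence $y^{(k)}$ converges.

(b) Choose $\nu>0$ with $|1-\nu\eta|>1$ and $\kappa\eta^2\nu<2\mu$. If $\eta<0$, any small $\nu$ will do. If $\eta>0$, take $\nu$ slightly larger than $2/\eta$. Use the step length $\alpha=\nu D^2$, so that $y^+-y=O(|D|)$. Then

$$D^+=(1-\nu\eta+o(1))D,\qquad p_i^+-p_i=\nu D^2\big(\mu-\tfrac12\kappa_i\eta^2\nu+o(1)\big)>0,\quad i\in\mathcal A .$$

For $y$ in a small ball, it follows that $\alpha\le1$, that $y^+$ is interior, and that $|D|$ grows by at least a fixed factor greater than one. The iterates must leave that ball.

(c) By (a), each new iterate is close to $y^*$ and has $\alpha<1$. Only the condition on $u_i$ can then limit the step. Thus $u_i^+=(1-\tau)u_i$ and $p_i^+=(1-\tau+o(1))p_i$. With $\rho=p_i/D^2$ and $\nu=\alpha/D^2>0$, (3.2c) becomes

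$$\tfrac12(\kappa\eta^2+o(1))\nu^2=(\mu+o(1))\nu+(\tau+o(1))\rho .$$

For small $\rho$, the positive root is close to $2\mu/(\kappa\eta^2)$. By (3.2b), $D^+/D$ is close to $1-2\mu/(\kappa\eta)$, which lies in $(\sqrt{1-\tau},1)$. Therefore $\rho^+\le\rho$, and the result follows by induction. ∎

For $(P_{sl})$ the inequality constraints are linear, so $\kappa=0$ and case (a) never occurs. For $(P_{sh})$, it occurs for all small $\mu$ whenever $\kappa>0$ and $\eta(0)>0$.

## 4. Results for the two reformulations

Our main example is

$$\underset{x\in\mathbb R^2}{\text{minimize}}\ \ x_2+\tfrac14x_1^4-2x_1^2+52x_1\quad\text{subject to}\quad c(x)=x_2-\tfrac12x_1^2\ge0 .\tag{4.1}$$

Write $\xi=x_1$, and put

$$h(\xi)=\xi^3-3\xi+52=(\xi+4)(\xi^2-4\xi+13),\qquad K(\xi,\lambda)=3\xi^2-4+\lambda .$$

The KKT conditions reduce to $\lambda=1$, $h(\xi)=0$ and $c(x)=0$. The only KKT point is the nondegenerate global minimizer $(-4,8)$. The constraint gradient never vanishes, so no infeasible point is stationary for the constraint violation.

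For either reformulation, the matrix of (2.1) is nonsingular at an interior point exactly when $K\ne0$. The system then gives

$$\Delta\lambda=1-\lambda,\qquad\Delta\xi=-h/K,\qquad\nabla\tilde c_{\mathcal I}^T\Delta w=(\mu-u)/\lambda .\tag{4.2}$$

Since $v^TQv=Kv_1^2+(\lambda/u)(v_2-\xi v_1)^2$, the inertia is correct exactly when $K>0$.

**Lemma 4.1.** *For $\xi\ge-1$ and $1\le\lambda\le2$,*

$$h\ge\max\{50,\ 5\xi^2+5\},\qquad \frac{|K|}h\le\frac35,\qquad\frac{\partial}{\partial\xi}\frac Kh\le\frac4{15}.$$

**Proof.** The first bound follows from

$$h-50=(\xi-1)^2(\xi+2),\qquad h-5\xi^2-5=(\xi-4)^2(\xi+2)+\xi^2-3\xi+15 .$$

The second then follows from $|K|\le3\xi^2+3$.

Next, $h+2-24\xi=(\xi-3)^2(\xi+6)\ge0$, so $6\xi/h\le(h+2)/(4h)\le0.26$. Also $Kh'=h'(h'+\lambda-1)\ge-\frac14$. The derivative $6\xi/h-Kh'/h^2$ is therefore at most $0.2601$. ∎

### 4.1. Shift reformulation

**Theorem 4.1.** *Consider the shift reformulation of (4.1), with $\mu^{(k)}\le1$ and an initial point such that*

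$$x_1^{(0)}\ge0,\qquad s^{(0)}>0,\qquad 0<u^{(0)}\le1,\qquad1\le\lambda^{(0)}\le2 .$$

*Put $T=2+2\ln(h(x_1^{(0)})/50)$.*

*(a) Every run converges and satisfies*

$$\sum_k\alpha^{(k)}\le T,\qquad s^{(k)}\ge e^{-3T}s^{(0)},\qquad1\le\lambda^{(k)}\le\lambda^{(0)},\qquad\Delta\lambda^{(k)}=1-\lambda^{(k)} .$$

*The limit is infeasible for $(P_{sh})$. If $s^{(0)}>e^{3T}$, it is also infeasible for (4.1).*

*(b) If $x_1^{(0)}\ge1+10\sqrt{u^{(0)}}$, the fraction-to-the-boundary rule with $\tau\ge0.9$ generates a run with correct inertia at every iterate and $u^{(k)}=(1-\tau)^ku^{(0)}$. Its limit is infeasible for (4.1).*

*(c) If $\mu$ is fixed in (b), then $\limsup_k\alpha^{(k)}\|\Delta w^{(k)}\|^2\le4\mu$.*

**Proof.** (a) Let $\delta=\alpha\Delta\xi$. By (4.2),

$$\lambda^+=\lambda+\alpha(1-\lambda),\qquad u^++\tfrac12\delta^2=u+\frac\alpha\lambda(\mu-u),\qquad s^+=(1-\alpha)s.\tag{4.3}$$

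Hence $1\le\lambda^+\le\lambda$. The right-hand side of the middle equation is a convex combination of $u$ and $\mu$. By induction, $u\le1$ and $|\delta|<\sqrt2$.

The inequality $\xi\ge-\frac23$ is preserved. Indeed, if $K<0$ then $\delta>0$. If $K>0$, then $\xi>\sqrt{2/3}$, and so $\xi^+>\sqrt{2/3}-\sqrt2>-\frac23$. Lemma 4.1 thus applies throughout, and

$$\alpha=|\delta K|/h<\tfrac35\sqrt2<0.85 .$$

Define

$$W(\xi,\lambda)=\int_{-1}^{\xi}\frac{K(z,\lambda)}{h(z)}\,dz=\ln\frac{h(\xi)}{54}+(\lambda-1)\int_{-1}^\xi\frac{dz}{h(z)} .$$

Since $h\ge5z^2+5$, the last integral lies in $[0,\frac12]$. In particular, $W$ is nondecreasing in $\lambda$. Lemma 4.1 and $\delta K/h=-\alpha$ give

$$W(\xi^+,\lambda^+)\le W(\xi^+,\lambda)\le W(\xi,\lambda)-\alpha+\tfrac2{15}\delta^2 .$$

Also $u^+\le u+\alpha-\frac12\delta^2$. For $V=u+2W$ we obtain

$$V^+\le V-\alpha-\tfrac15\delta^2 .\tag{4.4}$$

Initially $V\le2+2\ln(h(x_1^{(0)})/54)$, and always $V\ge2\ln(50/54)$. Hence $\sum(\alpha+\delta^2/5)\le T$. The bound on $s$ follows from $1-\alpha\ge e^{-3\alpha}$ on $[0,0.85]$. The claim about (4.1) follows from $c(x)=u-s\le1-s$.

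It remains to prove convergence. The sequences $\lambda$, $s$ and $V$ are monotone and bounded, and $u$ has absolutely summable increments. Thus $W$ converges and $\xi$ is bounded. Since $\delta\to0$, the limit points of $\xi$ form an interval, on which $W(\cdot,\lim\lambda)$ is constant. As $K(\cdot,\lim\lambda)$ has isolated zeros, this interval is a point. Finally, $x_2=u-s+\frac12\xi^2$ converges.

(b) Let $r=\sqrt{(4-\lambda)/3}$, the positive zero of $K$. Then $\sqrt{2/3}\le r\le1$ and $|dr/d\lambda|<\frac14$. Put $a=\xi-r$. We show by induction that $a\ge10\sqrt u$, which holds initially.

The inequality gives $K>0$, and Lemma 4.1 gives $K/h\le\frac4{15}a$. Therefore

$$\alpha\le\tfrac4{15}a|\delta|<0.4a .$$

We have $\alpha<1$ and $\lambda^+\ge1>(1-\tau)\lambda$, so the rule gives $u^+=(1-\tau)u$. By (4.3),

$$\tfrac12\delta^2=\tau u+\alpha(\mu-u)/\lambda\le u+\alpha .\tag{4.5}$$

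The ratio $z=|\delta|/a$ thus satisfies $z^2\le\frac1{50}+\frac8{15}z$, whence $z<0.58$. Moreover, $r^+-r\le\alpha/4<0.1a$. It follows that $a^+>0.32a$ and

$$\frac{u^+}{(a^+)^2}\le\frac{0.1}{0.1024}\,\frac u{a^2}.\tag{4.6}$$

This completes the induction. Since $u\to0$, we have $\lim c(x)=-\lim s<0$.

(c) The equality in (4.5) reads

$$\alpha\Delta\xi^2=2(\mu-u)/\lambda+2\tau u/\alpha .$$

For large $k$ this is at least $\mu/2$, so $\alpha\ge\mu K^2/(2h^2)$. Here $h$ is bounded and $K=3(\xi+r)a\ge4a$. Thus $a^2=O(\alpha)$, and (4.6) gives $u/\alpha\to0$. Consequently $\alpha\Delta\xi^2\to2\mu/\lim\lambda\le2\mu$.

Since $\alpha\to0$, also $a\to0$, so $0<\lim\xi\le1$. Finally, $\Delta x_2=\xi\Delta\xi+O(1)$ and $\Delta s=O(1)$. Hence $\alpha\|\Delta w\|^2=(1+\xi^2)\alpha\Delta\xi^2+o(1)$, and the result follows. ∎

The theorem covers the usual initialization $s^{(0)}=\varepsilon-c(x^{(0)})$, with $0<\varepsilon\le1$, at every infeasible point with $x_1^{(0)}\ge0$. If $\lambda^{(0)}=1$, every multiplier search direction is exactly zero.

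Part (c) shows that (3.1) is sharp. No fixed positive upper bound on $\limsup\alpha\|\Delta w\|^2$ can replace it, since $\mu$ may be arbitrarily small.

The points with $x_1=\lambda=1$ and $u=0$ are boundary folds, with $d=\ell=(1,1,0,0)$. The threshold of Theorem 3.2 at these points is $\kappa\eta=25/3$.

Both (H1) and (H2) fail in Theorem 4.1(c). A change of objective shows that (H1) alone cannot be deleted from the theorem of [SF02].

**Proposition 4.1.** *Keep the constraint of (4.1), and let $f(x)=x_1(c(x)+1)$. Apply the fraction-to-the-boundary rule with fixed $\mu$ to $(P_{sh})$, from an interior point with $\lambda=x_1$ and $c(x)\le-1$. The run converges to an infeasible point, and all hypotheses of [SF02, Theorem 3.1] except (H1) hold. Nevertheless, $\Delta\lambda$ does not satisfy (2.3).*

**Proof.** We have $g-\lambda\nabla c=(c+1)(1,0)^T+(x_1-\lambda)\nabla c$. When $\lambda=x_1$, system (2.1) has the unique solution given by

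$$c+\nabla c^T\Delta x=-1,\qquad\Delta s=-s,\qquad\Delta x_1=\Delta\lambda=(\mu+\lambda)/u .$$

The relations $\lambda=x_1$ and $c\le-1$ are therefore preserved, and $u+\nabla\tilde c_{\mathcal I}^T\Delta w=-1$.

With $\delta=\alpha\Delta x_1$, we have $u^+=u-\alpha(1+u)-\frac12\delta^2$. Hence $\alpha<1$, $u^+=(1-\tau)u$ and $0<\delta<\sqrt{2u}$. All variables converge, while $\Delta\lambda\to\infty$. The two constraint gradients of $(P_{sh})$ are linearly independent at the limit, so (2.3) fails. ∎

### 4.2. Slack variable reformulation

The behavior in Theorem 4.1(b), with fixed $\mu$, is impossible for slack variables on any problem.

**Corollary 4.1.** *Consider a run for $(P_{sl})$ in which $w^{(k)}$ converges, $s_i^{(k)}\to0$, and $\mu^{(k)}$ is bounded away from zero. Then $\limsup_k(\lambda_i^{(k)}+\Delta\lambda_i^{(k)})=\infty$.*

**Proof.** Apply Lemma 3.1 with $L=0$. ∎

On problem (4.1), slack variables remove the obstruction altogether.

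**Proposition 4.2.** *Consider the slack variable reformulation of (4.1) with fixed $\mu$. From each interior point with $x_1\ge0$, $1\le\lambda\le2$ and $K\ne0$, some run with at most one nonunit step converges to the barrier solution $x=(-4,8+\mu)$. If initially $1<x_1\le2$ and $s\le\mu$, the fraction-to-the-boundary rule with $\tau\ge\frac12$ generates such a run.*

**Proof.** By (4.2), $s^+$ lies between $s$ and $\mu$, and $\lambda^+$ lies between $1$ and $\lambda$. Every $\alpha\in(0,1]$ thus gives an interior point.

If $K<0$, then $\Delta\xi\ge50/3$, and one shortened step reaches $\xi=2$. If $\xi>2$, then $\Delta\xi\le-5/3$, and unit steps followed by at most one shortened step reach $\xi=2$.

We may thus assume that $0\le\xi\le2$ and $0<K\le10$. A unit step gives $\xi^+\le-3$ and $\lambda^+=1$. Further unit steps apply Newton's method to $h$, which is increasing and concave on $(-\infty,-3]$. Hence $\xi\to-4$. These steps also give $s^+=\mu$ and $c(x^+)-s^+=-\frac12\Delta\xi^2\to0$.

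Under the last assumptions, $s^+\ge s$ and $\lambda^+\ge\lambda/2$, so the rule takes unit steps. ∎

For example, take $x^{(0)}=(2,0)$, $u^{(0)}=0.01$, $\lambda^{(0)}=\mu=1$ and $\tau=0.995$. The same rule solves the barrier problem with a slack variable and converges to an infeasible point with a shift variable.

### 4.3. Trust-region subproblems

Trapping does not depend on the special form of (4.1). Consider

$$\text{minimize}\ \ \tfrac12x^TAx+b^Tx\quad\text{subject to}\quad\tfrac12(1-\|x\|^2)\ge0,\tag{4.7}$$

where $A$ is symmetric.

**Corollary 4.2.** *Let $n\ge2$. Assume that the smallest eigenvalue of $A$ is simple and negative, and that its eigenvector is not orthogonal to $b$. The following hold for the shift reformulation of (4.7).*

*(a) For each $\bar\mu>0$, there is a nonempty open set of interior points from which every run with $\mu^{(k)}\le\bar\mu$ converges, multiplier included, to a point with $\|x\|>1$.*

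*(b) For each fixed $\mu\in(0,\bar\mu]$ and $\tau\in(0,1)$, the set can be chosen so that the fraction-to-the-boundary rule gives correct inertia throughout, $u\to0$ and $|\Delta\lambda|\to\infty$. The divergence is not along the null space.*

**Proof.** Let $a_1<a_2$ be the two smallest eigenvalues, with orthonormal eigenvectors $q_1,q_2$ and $q_1^Tb>0$. Fix $s>0$, and put $R=\sqrt{1+2s}$. For small $\varphi>0$, define

$$v=q_1\cos\varphi+q_2\sin\varphi,\qquad x=R(q_1\sin\varphi-q_2\cos\varphi),$$

$$\lambda=-v^TAv>0,\qquad\omega=(a_2-a_1)\sin\varphi\cos\varphi/R .$$

The matrix $B=A+\lambda I$ has one negative and $n-1$ positive eigenvalues. Also $Bv=-\omega x$, $x^Tv=0$ and $u=0$ at $y^*=(x,s,\lambda)$. In general,

$$F_{sh}'=\begin{pmatrix}B&0&x\\-\lambda x^T&\lambda&u\\0&1&0\end{pmatrix}.$$

At $y^*$ this matrix has corank one, because $B$ is nonsingular. Its null vectors are $d=(v,0,\omega)$ and $\ell=(v,-\omega/\lambda,\omega)$. Since $F_{sh}''[d,d]=(2\omega v,-\lambda,0)$, we have $\ell^TF_{sh}''[d,d]=3\omega$. Thus $y^*$ is a boundary fold, with

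$$\kappa=\lambda,\qquad\eta(\mu)=\frac13\Big(\frac{v^Tb}\omega-1-s+\frac\mu\lambda\Big).$$

As $\varphi\to0^+$, $\kappa\eta(\mu)\to\infty$ uniformly for $\mu\ge0$. Since $R>1$, Theorem 3.2(a) proves (a).

For (b), take $\varphi$ small enough for Theorem 3.2(c). The gradients of $p$ and $D$ are independent at $y^*$, because $\nabla p\ne0$, $\nabla p^Td=0$ and $\nabla D^Td=1$. The initial conditions of that theorem therefore hold on a nonempty open set, for either sign of $D$.

At interior points near $y^*$, the matrix $Q\succeq B$ has at least $n-1$ positive eigenvalues, and $\det F_{sh}'=-u\det Q$. One sign of $D$ thus gives correct inertia. By (3.2a), $|\Delta\lambda|\to\infty$, since $\eta\omega\ne0$ and $D\to0$. The constraint gradients are independent at the limit, so (2.3) fails. ∎

### 4.4. The example of Wächter and Biegler

Shifted constraints also admit the kind of failure described by the theorem of [SF02]. The limits below were observed numerically in [SF02, Section 4.2] and left unproved. Steps across the infeasible interval $(-1,1)$, called tunneling there, are permitted by Definition 2.1.

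**Proposition 4.3.** *Consider the shift reformulation of minimizing $x$ subject to $x^2-1\ge0$ and $x-\frac12\ge0$, with $\mu^{(k)}\le1$. Start at an interior point with $x<-1$, $s_1=0$, $s_2\le\frac74$ and $\lambda\ge(2,4)$. Every run satisfies $x^{(k)}<-1$ and $s_2^{(k)}>\frac32$. Under the fraction-to-the-boundary rule, $x\to-1$, $s\to(0,\frac32)$, and $\Delta\lambda$ diverges in the direction $(1,2)$.*

**Proof.** We first show that the initial conditions are preserved. Put $z=-x$ and $\nu_i=\hat\lambda_i/\lambda_i$. Then

$$(z-1)+u_2=s_2-\tfrac32\le\tfrac14,\qquad\tfrac12(z-1)\le\frac{u_1}{2z}\le z-1 .\tag{4.8}$$

Elimination of $\Delta x$ and $\Delta s$ reduces (2.1) to the nonsingular system

$$\hat\lambda_2=1+\frac\mu z+\Big(z+\frac1z\Big)\hat\lambda_1,\qquad\frac{u_1}{2z}\nu_1+u_2\nu_2=s_2+\frac\mu{2z\lambda_1}+\frac\mu{\lambda_2}.\tag{4.9}$$

The last right-hand side lies in $[\frac32,\frac94]$. If $\hat\lambda_1<2$, the first equation gives $\nu_1,\nu_2<2$, and then (4.8) contradicts the second. Hence $\hat\lambda\ge(2,4)$, and so $\lambda^+\ge(2,4)$.

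By (2.2b),

$$x+\Delta x=\tfrac12+u_2+(\mu-u_2\hat\lambda_2)/\lambda_2<1 .$$

Thus $x^+<1$, and $u_1^+>0$ forces $x^+<-1$. The conditions on $s$ are preserved because $s^+=(1-\alpha)s$. Since $s_2>\frac32$ throughout, $\alpha\to0$.

By (4.9), $2\le\hat\lambda_2/\hat\lambda_1\le4$. As $\lambda^+$ is a convex combination of $\lambda$ and $\hat\lambda$, the ratios $\lambda_2/\lambda_1$ and $\nu_2/\nu_1$ stay in a compact subset of $(0,\infty)$.

Both constraint functions are convex, so (2.2b) gives $u_i^+\ge(1-\alpha\nu_i)u_i$. Also $\lambda^+\ge(1-\alpha)\lambda$. The fraction-to-the-boundary step is therefore at least $\tau/\max\{1,\nu_1,\nu_2\}$, which forces $\nu_1,\nu_2\to\infty$. Now (4.8) and (4.9) give $z\to1$, $s_2\to\frac32$ and $\hat\lambda_2/\hat\lambda_1\to2$. Finally, $\hat\lambda_i\to\infty$ and $\Delta\lambda_i/\hat\lambda_i\to1$. ∎

## 5. Extension to penalty-barrier methods

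A penalty-barrier method replaces the equation $\tilde c_{\mathcal E}=0$ by $\tilde c_{\mathcal E}+\mu_{\mathcal E}\lambda_{\mathcal E}=0$. For $(P_{sh})$ this reads $s-\mu_{\mathcal E}\lambda=0$.

The failures discussed in [SF02, Section 5] arise when a branch of the penalty-barrier trajectory has an infeasible limit. For (4.1), the trajectory has only one branch, given by $x_1=-4$, $u=\mu$, $s=\mu_{\mathcal E}$ and $\lambda=1$. It converges to the solution, but the method still fails.

**Corollary 5.1.** *Theorem 4.1 holds for the penalty-barrier method with any bounded sequence $\mu_{\mathcal E}^{(k)}\ge0$, in particular with a fixed positive penalty parameter.*

**Proof.** Equations (4.2) are unchanged, and so are the recursions for $\xi$, $u$ and $\lambda$. Since $\hat\lambda=1$, we have $s^+=(1-\alpha)s+\alpha\mu_{\mathcal E}$. Thus $s$ and $\Delta s$ are bounded, $s^+\ge(1-\alpha)s$, and $s$ converges because $\sum\alpha<\infty$. The rest of the proof applies as it stands. ∎

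## 6. Summary and discussion

Under the boundedness assumptions of Theorem 3.1, convergence to the boundary forces a subsequence of the multipliers or their search directions to diverge along the null space, as long as $\|\Delta w\|=o(\alpha^{-1/2})$. For the shift reformulation this relation ends at the order $\alpha^{-1/2}$. At that order, a single convex constraint can cause convergence to an infeasible point with constant multipliers. A test based only on the growth of the multipliers and their search directions cannot detect such a failure.

The results for arbitrary step lengths concern the unmodified Newton direction. Theorem 4.1(b) and Corollary 4.2(b) also cover methods that use the fraction-to-the-boundary step and modify the Hessian only when the inertia is wrong. We do not claim failure for methods that keep $Q$ uniformly positive definite, or that combine Hessian modifications with further backtracking. The borderline cases $\mu=\kappa\eta$ and $\eta=0$ of Theorem 3.2 remain open.
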